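# Isoperimetry of Linear Regions in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At random initialization, the total area of the walls between the linear regions of a ReLU network is governed by the number of neurons rather than by depth. We ask how small this area can be made if the regions themselves must be small. This is Kelvin's foam problem, restricted to the foams that a network can produce. In input dimension $n$, unit cubes use area $n$ per unit volume, while the best unrestricted foams use order $\sqrt n$. We prove that with $L$ hidden layers of unlimited width the optimum is $n^{\frac12+\frac12(3/4)^{L-1}}$, up to logarithmic factors. Thus every layer saves a power of the dimension, and $\log_{4/3}\log n+O(1)$ layers are necessary and sufficient to come within a constant factor of the ball. We also find the least boundary area with which a network of fixed depth can approximate $\|x\|^2$; its exponent is $\frac12+(3/4)^L$. The lower bounds hold for all weights and all piecewise linear activations.

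## 1. Introduction

A ReLU network divides its input space into convex regions and computes an affine function on each. The first layer cuts space along hyperplanes, and every later layer cuts each existing region along further hyperplanes. Much of the theory of depth concerns the number of regions that this process can create (Montúfar et al., 2014; Telgarsky, 2016).

Hanin & Rolnick (2019) proposed measuring the partition by the volume of its boundary instead. They showed that this quantity controls the distance from a typical input to the nearest wall. They also showed that at initialization its mean scales with the number of neurons, whether these are placed in one layer or in many.

Region size and boundary volume are linked by isoperimetry: small regions require a lot of boundary, and how much depends on their shape. In high dimension the dependence is strong, since a cube has about $\sqrt n$ times the surface area of a ball of equal volume. This suggests a question that, as far as we know, has not been considered. *How round can the linear regions of a network be, and does depth help?*

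The answer is not apparent from the architecture. A wall cannot stop in the middle of the region it cuts, so one might expect that no network beats the cubical grid. On the other hand, width is free in this problem, so one might expect two or three layers to achieve everything possible. Both guesses are wrong.

**Our Contributions.**

- We determine, up to logarithmic factors and uniformly in dimension and depth, the least boundary volume needed to produce regions of a given size (Theorem 3).
- We locate, to within an additive constant, the depth at which regions can become as efficient as balls up to a constant factor (Corollary 4).
- We find the exponent of the boundary volume needed to approximate $\|x\|^2$ at each fixed depth. This one function separates every depth from the next (Theorem 5).

We describe the results informally in §2, discuss earlier work in §3, and give precise statements in §4. Appendix A states the lower bounds for general activations, Appendix B organizes the proofs, and Appendices C–E complete them.

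## 2. Informal Overview of Results

Throughout, inputs range over a very large cube in $\mathbb R^n$. The *boundary density* is the $(n-1)$-dimensional volume of the walls divided by the volume of the cube.

### 2.1. Regions of a Given Size

**Theorem 1 (informal).** *Among networks with $L$ hidden layers whose typical region has volume at most $1$, the least boundary density is approximately $n^{\frac12+\frac12(3/4)^{L-1}}$.*

For one, two and three hidden layers this gives $n$, $n^{7/8}$ and $n^{25/32}$.

Here is the intuition for the ratio $3/4$. Rescale so that the boundary density is $1$. A typical input should then have about $b$ walls within distance $b$. Replace the indicator of its region by a density $\rho$ that fades out over distance $b$ near each wall. The ratio $\Delta\rho/\rho$ receives $b$ contributions of size $b^{-2}$, and square-root cancellation leaves $b^{-3/2}$. Consequently, blurring $\rho$ with Gaussian noise of standard deviation below $b^{3/4}$ hardly changes it. The next layer has no finer structure to exploit, so the argument repeats with $b^{3/4}$ in place of $b$, starting from $b\approx n$.

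For arbitrary weights the cancellation can fail, because many walls may be nearly parallel. We restore it by passing to a random slice parallel to a sample of the nearby walls.

### 2.2. Approximating a Quadratic

**Theorem 2 (informal).** *To approximate $\|x\|^2$ with typical error $\varepsilon$ using $L$ hidden layers, the necessary and sufficient boundary density is approximately $\varepsilon^{-1/2}n^{\frac12+(3/4)^L}$.*

The constructions behind the two theorems feed each other. A network that knows $\|x\|^2$ approximately can build neurons that are active on approximate balls. The total activity of many such neurons measures the error in the estimate of $\|x\|^2$. The next layer corrects this error and can therefore use smaller balls.

## 3. Related Work

Earlier work bears on (i) the geometry of linear regions, (ii) high-dimensional foams, (iii) depth separation, and (iv) our methods.

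For (i), the closest work is Hanin & Rolnick (2019), from which we take the boundary density and its computation by the co-area formula. Tseran & Montúfar (2021) treat maxout networks, Patel & Montúfar (2025) relate boundary density to learned representations, and Özkan & Hirsch (2026) compute its leading term for wide Gaussian networks. Fan et al. (2023) and Gaines & Bi (2026) study the number of facets of a region. These papers do not minimize boundary volume subject to region size.

For (ii), Kindler et al. (2008) construct periodic unit-volume foams of area $O(\sqrt n)$, and Naor & Regev (2023) obtain $n^{1/2+o(1)}$ with a convex tile of the integer lattice. For Poisson hyperplane processes, the analogue of our case $L=1$ follows from a classical zonoid inequality (see Schneider & Weil, 2008). Ball et al. (2025) prove that a unit-volume convex polytope with $\phi$ facets has area at least $cn/\sqrt{1+\log(\phi/n)}$. That bound says nothing at unlimited width, where we know of no earlier improvement on $c\sqrt n$ for any $L\ge2$.

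For (iii), separations are known in terms of size (Telgarsky, 2016; Safran, 2026) and, at unlimited width, in terms of weight norm (Ongie et al., 2020; Parkinson et al., 2024). We constrain neither.

For (iv), the fourth root lost at each layer is related to the $n^{1/4}$ law for the Gaussian perimeter of convex sets (Ball, 1993; Nazarov, 2003). Freezing nearby constraints is an idea from discrepancy theory (Lovett & Meka, 2015). The trace argument in Lemma 9 adapts the analysis of randomly pivoted Cholesky factorization (Chen et al., 2025). Our construction starts from the Poisson process of paraboloids underlying the max-stable model of Smith (1990), and is in the spirit of the recursive cap carving of Andoni & Razenshteyn (2015).

## 4. Formal Statement of Results

Let $K=(0,T)^n$. Let $\mathcal N$ be a ReLU network with $n$ inputs, one output, and $L$ hidden layers of arbitrary finite widths. We write $z(x)$ for the pre-activation of a neuron, including its bias.

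Put $\mathcal P_0=\{K\}$. On each $R\in\mathcal P_{\ell-1}$, the pre-activations of layer $\ell$ are affine. Let $\mathcal H(R)$ be the set of zero hyperplanes of the nonconstant ones that meet $R$; we call these *walls*. Removing the walls from each $R$ leaves a family $\mathcal P_\ell$ of open convex polytopes. The *regions* of $\mathcal N$ are the members of $\mathcal P_L$, and $\mathcal B_{\mathcal N}$ is the complement of their union in $K$. The boundary density is

$$
\gamma=\frac{\operatorname{vol}_{n-1}(\mathcal B_{\mathcal N})}{T^n}
=T^{-n}\sum_{\ell=1}^L\ \sum_{R\in\mathcal P_{\ell-1}}\ \sum_{H\in\mathcal H(R)}\operatorname{vol}_{n-1}(H\cap R).\tag{1}
$$

For almost all parameters, $\mathcal B_{\mathcal N}$ is the discontinuity set of $\nabla\mathcal N$, except where an entire layer is off (Hanin & Rolnick, 2019, Proposition 9). Our definition counts a wall even if a dead layer or an exact cancellation hides it from the output.

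Write $q(x)=\|x\|^2/2$. With infima taken over networks with $L$ hidden layers, define

$$
\begin{aligned}
\kappa_L(n)&=\liminf_{T\to\infty}\ \inf\{\gamma:\text{regions of volume at most 1 fill at least half of }K\},\\
\alpha_L(n)&=\liminf_{T\to\infty}\ \inf\{\gamma:|\mathcal N-q|\le1\text{ on at least half of }K\}.
\end{aligned}
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. We set

$$\Lambda=n^{(3/4)^{L-1}}.$$

**Theorem 3.** *For all $n,L\ge1$,*

$$
\frac{\sqrt{n\Lambda}}{C\log^C(2+\Lambda)}\ \le\ \kappa_L(n)\ \le\ C\sqrt{n\Lambda}\,\log^C(2+\Lambda).
$$

The loss is logarithmic in $\Lambda$ rather than in $n$, so it becomes a constant at large depth.

**Corollary 4.** *For depths $L=L(n)$, we have $\kappa_L(n)=O(\sqrt n)$ if and only if $L\ge\log_{4/3}\log n-O(1)$. At such depths there are networks for which half of the inputs lie in regions of volume at most $1$, while nine tenths of the inputs are at distance $\Omega(n^{-1/2})$ from $\mathcal B_{\mathcal N}$.*

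For the unit grid, the typical distance to a wall is of order $1/n$.

**Theorem 5.** *For each fixed $L\ge1$, as $n\to\infty$,*

$$\alpha_L(n)=n^{\frac12+(3/4)^L+o(1)}.$$

## 5. Conclusions and Further Work

Depth has a precise effect on the shapes available to linear regions. Each layer removes a quarter of the remaining gap, in the exponent, between the cube and the ball, and no amount of width can substitute for it.

Our networks are extremely wide, and this is unavoidable. With $N$ neurons a region has at most $N+2n$ facets, so by Ball et al. (2025), density $n^{1-\delta}$ in Theorem 3 requires $N\ge\exp(cn^{2\delta})$ for large $n$. The constructions therefore show that the lower bounds are sharp; they are not proposals for practice.

Two questions remain open. The first is whether the logarithms in Theorem 3 can be removed. The second is whether the lower bound still holds if we assume only that typical inputs are far from the boundary, which would allow a great deal of boundary to be packed into a small part of space.

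## A. Lower Bounds for General Piecewise Linear Activations

A *nested arrangement of depth $L$* is a sequence $\mathcal P_0,\dots,\mathcal P_L$ built as in §4, except that each $\mathcal H(R)$ may be any finite set of hyperplanes meeting $R$. Its density is defined by (1). A network with any piecewise linear scalar activation defines a nested arrangement, with or without skip connections.

**Theorem 6.** *There is an absolute constant $\Lambda_0$ with the following property. Suppose $\Lambda\ge\Lambda_0$ and $T\ge T_0(n,L)$. Then every nested arrangement of depth $L$ and density at most $1$ satisfies:*

*(a) At least three quarters of $K$ lies in regions $R$ with $\operatorname{vol}_n(R)^{1/n}\ge c\sqrt{n\Lambda}/\log^C\Lambda$.*

*(b) If $f$ is affine on each region, then $|f-q|\ge cn\Lambda^{3/2}/\log^C\Lambda$ on at least three quarters of $K$.*

## B. Outline of the Proofs

Theorem 6 gives the lower bounds in Theorems 3 and 5 by scaling. Indeed, dilating space by a factor $s$ divides the density by $s$ and multiplies $\operatorname{vol}_n(R)^{1/n}$ by $s$. Replacing $f$ by $s^2f(\cdot/s)$ multiplies its error by $s^2$.

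When $\Lambda<\Lambda_0$, Theorem 3 only requires $\kappa_L(n)\ge c\sqrt n$. This follows from the identity

$$\sum_{R\in\mathcal P_L}\operatorname{vol}_{n-1}(\partial R)=2(\gamma+n/T)T^n,$$

since the isoperimetric inequality gives $\operatorname{vol}_{n-1}(\partial R)\ge c\sqrt n\operatorname{vol}_n(R)$ whenever $\operatorname{vol}_n(R)\le1$.

A point of a convex polytope within distance $r$ of its boundary lies in the prism of height $r$ over a nearest facet. The same identity therefore gives

$$T^{-n}\operatorname{vol}_n\{x\in K:\operatorname{dist}(x,\mathcal B_{\mathcal N}\cup\partial K)\le r\}\le2r(\gamma+n/T).\tag{2}$$

Both the lower and the upper bounds use a sequence of scales of the following form.

**Lemma 7.** *Let $\tau\in\{-1,20\}$, let $t_L$ exceed a sufficiently large absolute constant, and set $t_{\ell-1}=t_\ell^{4/3}\log^\tau t_\ell$ for $\ell=L,\dots,1$. Then $t_\ell^{5/4}\le t_{\ell-1}\le t_\ell^{3/2}$, and for an absolute constant $C_0$,*

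$$\big|(3/4)^{L-\ell}\log t_\ell-\log t_L\big|\le C_0\log\log t_L\qquad(0\le\ell\le L).$$

*Proof.* The numbers $y_i=\log t_{L-i}$ satisfy $y_{i+1}=\frac43y_i+\tau\log y_i$. The first claim follows by induction, and it gives $\log y_j\le\log y_0+j$. The second then follows from

$$(3/4)^iy_i-y_0=\tau\sum_{j<i}(3/4)^{j+1}\log y_j.\qquad\square$$

For a smooth probability density $\rho$ on an affine subspace, with derivatives taken within that subspace, write

$$J(\rho)=\int\frac{\|\nabla\rho\|^2}{\rho},\qquad I(\rho)=\int\frac{(\Delta\rho)^2}{\rho}.$$

The main step toward Theorem 6 writes a nearly uniform measure as a mixture of very smooth densities, most of which sit largely inside a single region.

**Proposition 8.** *Assume the hypotheses of Theorem 6 and put $b=\Lambda/\log^{C_0}\Lambda$. There is a random point $X$, within total variation $0.01$ of uniform on $K$, and a $\sigma$-field $\mathcal F$ that determines an affine subspace $A$ and a set $R\in\mathcal P_L\cup\{\emptyset\}$, such that with probability at least $0.95$ we have $X\in R$ and:*

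1. *The dimension $k$ of $A$ satisfies $k\ge n/2$ and $(n-k)\log n\le2n$.*
2. *Given $\mathcal F$, the point $X$ has a log-concave density $\rho$ on $A$, with $\sqrt\rho\in C_c^\infty(A)$ and $\rho(R)\ge1/2$.*
3. *$J(\rho)\le Cb^{-1}\log^{10}b$ and $I(\rho)\le Cb^{-3}\log^{10}b$.*

We prove this in §C.1–C.4 and deduce Theorem 6 in §C.5. The networks attaining the upper bounds are built in Appendix D.

## C. Proof of Theorem 6

### C.1. Sampling Nearby Walls

Let $\psi(s)=e^{-s}/s$ for $s>0$ and $\psi(s)=+\infty$ for $s\le0$. Then $e^{-\psi}$ and $e^{-\psi/2}$ are smooth on $\mathbb R$. For $s>0$, the even derivatives of $\psi$ are positive, and direct computation gives

$$\psi''+\psi''''\le C\psi(1+\psi)^4,\qquad 1-e^{-\psi(s)}\le e^{1-s}.\tag{3}$$

**Lemma 9.** *Fix finitely many unit vectors $u_i$, numbers $s_i>0$, and $M\ge1$. Mark each index independently with probability $1-e^{-\psi(s_i)}$. Let $P$ be the projection onto the orthogonal complement of the marked vectors, and put*

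$$S=\sum_{i\text{ unmarked}}(\psi''+\psi'''')(s_i),\qquad W=\sum_i\psi''(s_i)u_iu_i^{\mathsf T}.$$

*If $\Omega$ is the event that at most $M$ indices are marked, then*

$$\mathbb E\big[\mathbf 1_\Omega\big(S+\|PWP\|_{\mathrm{HS}}^2\big)\big]\le CM.$$

*Proof.* Write $\psi_i=\psi(s_i)$, and let $\nu=\sum_i(1-e^{-\psi_i})$ be the mean number of marks. By (3), each of the first four moments of the $i$th term of $S$ is at most $C(1-e^{-\psi_i})$. Hence $\mathbb ES\le C\nu$ and $\mathbb ES^4\le C(1+\nu)^4$. Also $\|PWP\|_{\mathrm{HS}}\le\operatorname{tr}(PWP)\le S$.

If $\nu\ge2M$, Chernoff's bound gives $\mathbb P(\Omega)\le e^{-\nu/8}$, and Cauchy–Schwarz bounds the expectation in the lemma by $C$. For $\nu<2M$, it remains to show that $\mathbb E\|PWP\|_{\mathrm{HS}}^2\le C\nu$.

Give index $i$ an exponential clock of rate $\psi_i$, and mark it when the clock rings. Let $P_t$ be the projection at time $t$, so that $P=P_1$. Set

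$$g_j=\psi''(s_j)^2/\psi_j,\qquad \Phi_t=\sum_jg_j\|P_tu_j\|^2.$$

When clock $i$ rings, the direction of $P_tu_i$ is removed. Since $\|P_tu_i\|\le1$, this lowers $\Phi_t$ by at least $\sum_jg_j\langle P_tu_i,P_tu_j\rangle^2$. By AM–GM, $\psi''(s_i)\psi''(s_j)\le(\psi_ig_j+\psi_jg_i)/2$. Therefore, for $t\le1$,

$$-\frac{d}{dt}\mathbb E\Phi_t\ge\mathbb E\sum_{i,j}\psi_ig_j\langle P_tu_i,P_tu_j\rangle^2\ge\mathbb E\|P_tWP_t\|_{\mathrm{HS}}^2\ge\mathbb E\|PWP\|_{\mathrm{HS}}^2.$$

Integrating over $[1/2,1]$ and using (3) gives

$$\tfrac12\,\mathbb E\|PWP\|_{\mathrm{HS}}^2\le\mathbb E\Phi_{1/2}\le\sum_jg_je^{-\psi_j/2}\le C\nu.\qquad\square$$

### C.2. Exploring the Layers

Define

$$b_L=b,\qquad b_{\ell-1}=b_\ell^{4/3}\log^{20}b_\ell,\qquad M_\ell=b_\ell\log^{10}b_\ell.$$

Lemma 7 gives $b_0\le n^{4/3}$, that is, $b_1\log^{15}b_1\le n$. For $\Lambda_0$ large, the sum $M=\sum_{\ell=1}^LM_\ell\le2M_1$ therefore satisfies

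$$M\le n/2,\qquad M\log n=M\log M+M\log(n/M)\le2n.\tag{4}$$

In this appendix, $o(1)$ refers to $T\to\infty$ with $n,L$ fixed, and is uniform over arrangements.

Let $X$ have density $\rho_0\propto e^{-V_0}$, where $V_0(x)=\sum_i[\psi(x_i)+\psi(T-x_i)]$. The normalizing constant is $(T-O(1))^n$. Hence $\rho_0\le(1+o(1))T^{-n}$, and $X$ is within $o(1)$ of uniform. Almost surely it lies on no wall.

We reveal information about $X$ in $L$ stages. After stage $\ell$, the revealed information $\mathcal F_\ell$ determines three objects:

- an affine subspace $A_\ell$ containing $X$;
- the conditional density $\rho_\ell$ of $X$ on $A_\ell$, which will be log-concave;
- a guess $R_\ell\in\mathcal P_\ell\cup\{\emptyset\}$ for the cell containing $X$.

We start with $A_0=\mathbb R^n$ and $R_0=K$. Once a guess is empty, nothing more is revealed and all later guesses are empty. Write $\Omega_\ell=\{R_\ell\ne\emptyset\}$.

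At stage $\ell$, consider the log-concave measure $\mu=\rho_{\ell-1}\mathbf 1_{R_{\ell-1}}$. We assign a side to each wall $H\in\mathcal H(R_{\ell-1})$. If one open side of $H$ carries all of $\mu$, we assign that side and put $a_H=0$.

Otherwise, let $h_H$ be the signed distance to $H\cap A_{\ell-1}$, measured within $A_{\ell-1}$. The image of $\mu$ under $h_H$ has a log-concave density $f_H$, which is positive and continuous near $0$. Taking a tangent line to $\log f_H$ and orienting $h_H$ suitably, we get

$$f_H(r)\le a_He^{-\lambda_Hr}\quad(r\in\mathbb R),\qquad a_H=f_H(0),\quad\lambda_H\ge0.\tag{5}$$

There are two cases.

- If $\lambda_H>1/(2b_\ell)$, call $H$ *steep*. Assign the side $\{h_H<0\}$ without looking at $X$.
- Otherwise call $H$ *gentle*. Reveal and assign the side containing $X$, and reorient $h_H$ to be positive there. Independently for each gentle wall, *mark* it with probability $1-e^{-\psi(h_H(X)/b_\ell)}$. Reveal which walls are marked, and reveal $h_H(X)$ for each of them.

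Let $A_\ell\subseteq A_{\ell-1}$ be the subspace on which the marked functions $h_H$ take their revealed values. If more than $M_\ell$ walls are marked, put $R_\ell=\emptyset$. Otherwise, let $R_\ell$ be the part of $R_{\ell-1}$ on the assigned side of every wall.

The likelihood factors of marked walls are constant on $A_\ell$. Bayes' rule therefore gives $\rho_\ell\propto e^{-V_\ell}$ on $A_\ell$, where

$$V_\ell=V_{\ell-1}+\sum_{H\text{ gentle, unmarked}}\psi(h_H/b_\ell).\tag{6}$$

Thus $\rho_\ell$ is log-concave and $\sqrt{\rho_\ell}\in C_c^\infty(A_\ell)$. On $\Omega_\ell$, the codimension of $A_\ell$ is at most $M$.

The bound on the boundary density enters through the estimate

$$\mathbb E\Big[\mathbf 1_{\Omega_{\ell-1}}\sum_Ha_H\Big]\le2.\tag{7}$$

To prove it, note that $\operatorname{dist}(x,H)\le|h_H(x)|$ on $A_{\ell-1}$. By Fatou's lemma, the left side of (7) is at most

$$\liminf_{\delta\to0}\sum_{R\in\mathcal P_{\ell-1}}\sum_{H\in\mathcal H(R)}\frac{\mathbb P(X\in R,\ \operatorname{dist}(X,H)<\delta)}{2\delta}.$$

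Since $\rho_0\le2T^{-n}$, this is at most $2\gamma\le2$ by (1).

### C.3. Smoothness of the Conditional Densities

We claim that for $1\le\ell\le L$,

$$\mathbb E[\mathbf 1_{\Omega_\ell}J(\rho_\ell)]\le\frac{CM_\ell}{b_\ell^2}+o(1),\qquad
\mathbb E[\mathbf 1_{\Omega_\ell}I(\rho_\ell)]\le\frac{CM_\ell}{b_\ell^4}+o(1),\tag{8}$$

and that $I(\rho_0)=o(1)$.

Write $\rho=\rho_\ell$ and $V=V_\ell$. At the edge of its support, $\rho$ vanishes to infinite order, while the derivatives of $V$ grow only polynomially. We may therefore integrate by parts freely. This gives $J(\rho)=\int\rho\,\Delta V$. Since $\Delta\rho/\rho=\|\nabla V\|^2-\Delta V$, it also gives

$$
\begin{aligned}
I(\rho)&=\int\rho\,\Delta\big(\|\nabla V\|^2-\Delta V\big)\\
&=\int\rho\,\big(2\|\nabla^2V\|_{\mathrm{HS}}^2+2\langle\nabla V,\nabla\Delta V\rangle-\Delta^2V\big)\\
&=\int\rho\,\big(2\|\nabla^2V\|_{\mathrm{HS}}^2+\Delta^2V\big).
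\end{aligned}
$$

These integrals are conditional expectations of quantities evaluated at $X$.

Consider the terms added to (6) at a stage $j\le\ell$. Conditionally on $\mathcal F_{j-1}$ and $X$, apply Lemma 9 to the gentle walls, with $u_H=\nabla h_H$, $s_H=h_H(X)/b_j$ and threshold $M_j$. Restricting from $A_j$ to $A_\ell$ cannot increase Hilbert–Schmidt norms or the lengths of gradients. So stage $j$ contributes at most

- $S/b_j^2$ to $\Delta V(X)$,
- $S/b_j^4$ to $\Delta^2V(X)$,
- $\|PWP\|_{\mathrm{HS}}/b_j^2$ to $\|\nabla^2V(X)\|_{\mathrm{HS}}$.

The contributions of $V_0$ have expectation $o(1)$, because $(\psi''+(\psi'')^2+\psi'''')e^{-\psi}$ is integrable on $(0,\infty)$.

On $\Omega_\ell$, at most $M_j$ walls were marked at stage $j$. Lemma 9 and Minkowski's inequality now bound the two expectations in (8), up to $o(1)$, by

$$C\sum_{j=1}^\ell\frac{M_j}{b_j^2}\qquad\text{and}\qquad C\Big(\sum_{j=1}^\ell\frac{\sqrt{M_j}}{b_j^2}\Big)^2.$$

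Since $b_{j-1}\ge b_j^{4/3}$, each sum is at most twice its last term. This proves the claim.

### C.4. Proof of Proposition 8

We bound $\epsilon_\ell=\mathbb P(X\notin R_\ell)$. If $X\in R_{\ell-1}$, the next guess can fail in only two ways.

*Too many marks.* By (3), (5) and (7), the expected number of marks on the event $X\in R_{\ell-1}$ is at most

$$\mathbb E\Big[\mathbf 1_{\Omega_{\ell-1}}\sum_{H\text{ gentle}}a_H\Big]\int_{\mathbb R}e^{1-|r|/b_\ell}e^{|r|/(2b_\ell)}\,dr\le22b_\ell.$$

By Markov's inequality, this failure has probability at most $22\log^{-10}b_\ell$.

*The wrong side of a steep wall.* Write $\rho=\rho_{\ell-1}$ and $U_r=\bigcup_{H\text{ steep}}\{h_H>r\}$. Take $r=4b_\ell\log b_\ell$. By (5),

$$\rho(U_r)\le\rho(R_{\ell-1}^c)+\frac2{b_\ell}\sum_Ha_H.$$

Let $Z$ be a standard Gaussian vector parallel to $A_{\ell-1}$, and let $\widetilde\rho$ be the convolution of $\rho$ with the law of $rZ$. A standard normal variable exceeds $1$ with probability greater than $1/7$. Hence $\mathbb P(x+rZ\in U_r)\ge1/7$ for every $x\in U_0$. The heat equation gives

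$$\|\widetilde\rho-\rho\|_1\le\tfrac12r^2\|\Delta\rho\|_1\le\tfrac12r^2\sqrt{I(\rho)}.$$

Combining these facts,

$$\tfrac17\rho(U_0)\le\widetilde\rho(U_r)\le\rho(R_{\ell-1}^c)+\frac2{b_\ell}\sum_Ha_H+\tfrac12r^2\sqrt{I(\rho)}.$$

Take expectations on $\Omega_{\ell-1}$. By (8), the last term contributes at most

$$Cb_\ell^2\log^2b_\ell\cdot b_{\ell-1}^{-3/2}\log^5b_{\ell-1}+o(1)\le C\log^{-23}b_\ell+o(1).$$

Adding the two kinds of failure to $\epsilon_{\ell-1}$, and using (7), we obtain

$$\epsilon_\ell\le8\epsilon_{\ell-1}+C\log^{-10}b_\ell+o(1),\qquad\epsilon_0=0.$$

Now $\log b_\ell\ge(4/3)^{L-\ell}\log b$ and $8(3/4)^{10}<1$. Therefore $\epsilon_L\le C\log^{-10}b+o(1)$, which is below $0.01$ when $\Lambda_0$ and $T$ are large.

Take $(\mathcal F,A,R,\rho)=(\mathcal F_L,A_L,R_L,\rho_L)$. Property 1 holds on $\Omega_L$ by (4). By Markov's inequality, $\rho(R)<1/2$ has probability at most $0.02$. By (8) and Markov's inequality, property 3 with a large enough $C$ fails on $\Omega_L$ with probability at most $0.02$. This proves the proposition. $\square$

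### C.5. From Smoothness to Volume and Error

We use two standard inequalities.

- **Sobolev** (Talenti, 1976). For $k\ge3$ and $g\in C_c^\infty(\mathbb R^k)$, we have $\|g\|_{2k/(k-2)}^2\le\frac Ck\|\nabla g\|_2^2$.
- **Anti-concentration** (Carbery & Wright, 2001). If $\rho$ is a log-concave probability density and $p\ne0$ is a polynomial of degree at most $2$, then $\rho\{|p|\le\delta\|p\|_{L^2(\rho)}\}\le C\sqrt\delta$ for all $\delta>0$.

Suppose that properties 1–3 of Proposition 8 hold.

For (a), let $F=R\cap A$. Hölder's inequality and the Sobolev inequality for $\sqrt\rho$ give

$$\tfrac12\le\rho(F)\le\|\rho\|_{k/(k-2)}\operatorname{vol}_k(F)^{2/k}\le\frac{CJ(\rho)}k\operatorname{vol}_k(F)^{2/k}.$$

Hence $\operatorname{vol}_k(F)^{1/k}\ge s:=c\sqrt{nb}/\log^5b$, where $s\le n$.

By (2), outside an event of probability $0.04$, the region containing $X$ contains a ball $B$ of radius $0.01$. If also $X\in R$, then $R\supseteq\frac12F+\frac12B$ by convexity. The ball contains an $(n-k)$-dimensional cube of side $0.01/\sqrt n$ orthogonal to $A$. Using property 1,

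$$\operatorname{vol}_n(R)^{1/n}\ge\tfrac12s^{k/n}\big(0.01/\sqrt n\big)^{(n-k)/n}\ge cs\,n^{-3(n-k)/(2n)}\ge cs.$$

This holds with probability at least $0.91$. Since $X$ is within $0.01$ of uniform, (a) follows.

For (b), let $p$ be the polynomial on $A$ obtained by subtracting from $q$ the affine function that equals $f$ on $R$. Then

$$k=\int\rho\,\Delta p=\int p\,\Delta\rho\le\|p\|_{L^2(\rho)}\sqrt{I(\rho)},$$

so $\|p\|_{L^2(\rho)}\ge cnb^{3/2}/\log^5b$. By anti-concentration, after decreasing $c$, we have $|p(X)|\ge cnb^{3/2}/\log^5b$ with conditional probability at least $0.9$. Finally, $p(X)=q(X)-f(X)$ whenever $X\in R$. The claimed error bound thus holds with probability at least $0.85$, which proves (b). $\square$

## D. Proof of the Upper Bounds

We allow a neuron to read linear combinations of neurons in all earlier layers. This loses no generality. Every such combination is bounded on $K$, so it can be carried forward by neurons with large biases, which are always on and create no walls.

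Let $T$ be a multiple of $\sqrt n$. We build a random network and evaluate it at an independent uniform point $X\in K$.

### D.1. The Construction

The first layer consists of the neurons $x_i-j\sqrt n$ for $1\le i\le n$ and $0\le j<T/\sqrt n$. It cuts $K$ into cubes of side $\sqrt n$ and has density at most $\sqrt n$.

This layer provides the coordinates $x_i$ and the piecewise linear interpolants of $x_i^2/2$. Let $Q$ be the sum of these interpolants minus $n^2/12$, and put $e_2=Q-q$. If $u_i$ is the fractional part of $x_i/\sqrt n$, then

$$e_2(x)=n\sum_i\Big(\frac{u_i(1-u_i)}2-\frac1{12}\Big).$$

At $X$ the summands are independent, bounded and centered. Hoeffding's lemma and differentiation give

$$\mathbb Ee^{te_2(X)}\le e^{t^2n^3}\quad(t\in\mathbb R),\qquad\|\nabla e_2\|^2\le n^2.\tag{9}$$

After scaling, this already shows $\kappa_1(n)\le n$ and $\alpha_1(n)\le Cn^{5/4}$. From now on, $L\ge2$.

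With $C$ sufficiently large, set

$$m_L=C\Lambda\log^C(2+\Lambda),\qquad m_{\ell-1}=\frac{m_\ell^{4/3}}{\log m_\ell},\qquad\theta_\ell=m_\ell^2\log^2m_\ell,\qquad p_\ell=\frac{\theta_\ell}{\theta_{\ell+1}}.$$

Lemma 7 gives $m_1\ge n$ and $p_\ell\asymp\sqrt{m_\ell}/\log^{3/2}m_\ell$. We may therefore assume that every $m_\ell$ and $p_\ell$ exceeds any given absolute constant, and that

$$\theta_2\ge n^{3/2}\log m_2,\qquad p_\ell\le\frac{\sqrt{m_\ell}}{\log m_\ell},\qquad\sum_\ell\frac1{\log m_\ell}\le1.\tag{10}$$

Suppose the layers before $\ell\ge2$ have been built. For $2\le j<\ell$, define

$$Y_j(x)=2p_j+1+\frac1{\theta_j}\sum_{z\text{ in layer }j}\operatorname{ReLU}(z(x)),$$

and set

$$e_\ell=e_2+\sum_{2\le j<\ell}\theta_j\log\frac{Y_j}{m_j},\qquad
\Sigma_\ell=n+\sum_{2\le j<\ell}\theta_j\|\nabla\log Y_j\|^2.$$

The function $e_\ell$ is the error in the current estimate of $q$. No single neuron computes the logarithms in it. They will arise from averaging over random weights.

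A *family at temperature $\theta$* in layer $\ell$ consists of the neurons

$$z(x)=\beta+\langle y,x\rangle-q(y)-Q(x)-\theta\sum_{2\le j<\ell}a_jY_j(x),$$

where $(\beta,y,a)$ ranges over a Poisson process on $\mathbb R\times\mathbb R^n\times(0,\infty)^{\ell-2}$ with intensity

$$\frac{m_\ell}\theta e^{-\beta/\theta}d\beta\cdot\frac{dy}{(2\pi\theta)^{n/2}}\cdot\prod_{2\le j<\ell}\frac{m_j^{k_j}a_j^{k_j-1}}{\Gamma(k_j)}\,da_j,\qquad k_j=\frac{\theta_j}\theta.$$

We call $y$ the *center* of the neuron. A neuron can be positive somewhere on $K$ only if

$$\beta>\tfrac12\operatorname{dist}(y,K)^2+\inf_Ke_2+\theta\sum_ja_j.$$

This set of parameters has finite intensity. Discarding all other neurons leaves a finite family almost surely. We take layer $\ell$ to be one family at temperature $\theta_\ell$.

**Lemma 10.** *Condition on the layers before $\ell$, fix $x$ off their walls, and consider a family at temperature $\theta$.*

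*(a) The number of neurons active at $x$ is Poisson with mean $m_\ell e^{-e_\ell(x)/\theta}$.*

*(b) Given this number, the active neurons are i.i.d. For each, $z(x)/\theta$ is a standard exponential variable independent of $(y,\nabla z(x))$, and $y\sim N(x,\theta I)$. The gradient has mean $-\nabla e_\ell(x)$, and its covariance has trace $\theta\Sigma_\ell(x)$.*

*(c) The expected area of the walls of the family is at most*

$$\int_K\frac{m_\ell}\theta e^{-e_\ell/\theta}\big(\theta\Sigma_\ell+\|\nabla e_\ell\|^2\big)^{1/2}dx.$$

*Proof.* We have $z(x)=\beta-q(x-y)-e_2(x)-\theta\sum_ja_jY_j(x)$. Change variables from $\beta$ to $v=z(x)$. The intensity becomes the product of

$$\frac{m_\ell}\theta e^{-e_\ell(x)/\theta}e^{-v/\theta}dv,$$

the law $N(x,\theta I)$ for $y$, and the Gamma laws with shape $k_j$ and rate $Y_j(x)$ for the $a_j$. Normalizing these Gamma laws produces the factors $(m_j/Y_j(x))^{k_j}$, which supply the logarithms in $e_\ell$.

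Under these laws $a_j$ has mean $k_j/Y_j$ and variance $k_j/Y_j^2$. Parts (a) and (b) follow, since

$$\nabla z=y-x-\nabla e_2-\theta\sum_ja_j\nabla Y_j.$$

For (c), apply Campbell's formula and then the co-area formula in $\beta$. They bound the expected area by the integral over $K$ of $\frac{m_\ell}\theta e^{-e_\ell/\theta}\,\mathbb E\|\nabla z\|$, with $(y,a)$ distributed as above. Cauchy–Schwarz completes the proof. $\square$

### D.2. Control of the Error

From now on all functions are evaluated at $X$. Write $\mathbb E_\ell$ for expectation given $X$ and the layers before $\ell$. Put

$$w_\ell=e^{-e_\ell/\theta_\ell},\qquad\mathcal G_\ell=\{w_2,\dots,w_\ell\in[1/2,2]\}.$$

When analyzing a single layer $2\le\ell<L$, we abbreviate $m=m_\ell$, $p=p_\ell$, $Y=Y_\ell$ and $\mu=m_\ell w_\ell$. By Lemma 10, the number $N$ of active neurons is conditionally Poisson with mean $\mu$. The variable $Y$ equals $2p+1$ plus a sum of $N$ standard exponentials, and

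$$w_{\ell+1}=(\mu/Y)^p.$$

**Lemma 11.** *We have $\mathbb Ew_\ell^2\le2$ for $2\le\ell\le L$, and $\mathbb P(\mathcal G_2^c)\le2e^{-c\log^2m_2}$. On $\mathcal G_\ell$, the conditional probability of $\mathcal G_{\ell+1}^c$ is at most $2e^{-c\log^2m_\ell}$.*

*Proof.* The claims about $w_2$ follow from (9) and (10). For later layers, use the Laplace transform of $Y$ and substitute $u=t/(1+t)$:

$$
\begin{aligned}
\mathbb E_\ell Y^{-2p}&=\frac1{\Gamma(2p)}\int_0^\infty t^{2p-1}e^{-(2p+1)t-\mu t/(1+t)}dt\\
&=\frac1{\Gamma(2p)}\int_0^1u^{2p-1}\big((1+t)e^{-t}\big)^{2p+1}e^{-\mu u}du\ \le\ \mu^{-2p}.
\end{aligned}
$$

Hence $\mathbb E_\ell w_{\ell+1}^2\le1$, whatever the value of $w_\ell$.

Next, $|Y-\mu|\le\mu/(2p)$ implies $w_{\ell+1}\in[1/2,2]$. On $\mathcal G_\ell$, (10) gives $\mu/(2p)\ge\frac14\sqrt m\log m$ and $2p+1\le\sqrt m$. Moreover, for $|t|\le1/2$,

$$\log\mathbb E_\ell e^{t(Y-2p-1-\mu)}=\frac{\mu t^2}{1-t}\le4mt^2.$$

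Chernoff's bound with $t=\pm\log m/(64\sqrt m)$ proves the last claim. $\square$

### D.3. Control of the Boundary Volume

**Lemma 12.** *The quantity $G_\ell=\Sigma_\ell+\|\nabla e_\ell\|^2/\theta_\ell$ satisfies $\mathbb EG_\ell\le Cn$ for $2\le\ell\le L$.*

*Proof.* By (9) and (10), $G_2\le2n$. For the step from $\ell$ to $\ell+1$, let

$$g=\theta_\ell\nabla\log Y=\frac1Y\sum_{z\text{ active}}\nabla z.$$

Then $\nabla e_{\ell+1}=\nabla e_\ell+g$ and $\Sigma_{\ell+1}=\Sigma_\ell+\|g\|^2/\theta_\ell$. Put $r=N/Y$. Given $N$ and $Y$, Lemma 10 shows that $g$ has mean $-r\nabla e_\ell$ and covariance of trace $N\theta_\ell\Sigma_\ell/Y^2$. Therefore

$$\mathbb E_\ell[G_{\ell+1}\mid N,Y]=\Big(1+\frac{(p+1)N}{Y^2}\Big)\Sigma_\ell+\big(r^2+p(1-r)^2\big)\frac{\|\nabla e_\ell\|^2}{\theta_\ell}\le\xi G_\ell,$$

where $\xi$ is the larger of the two coefficients.

Given $N$, the moments of the Gamma distribution and the bound $Y\ge1$ give

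$$\|1/Y\|_4\le\frac C{N+1},\qquad\|Y-N\|_4\le C(\sqrt N+p).$$

In particular, $\mathbb E_\ell r^4\le C$. Since $N/Y^2\le r^2$, we always have $\mathbb E_\ell\xi^2\le Cp^2$. On $\mathcal G_\ell$, the same estimates give

$$\mathbb E_\ell\Big[(1-r)^2+\frac N{Y^2}\Big]\le C\,\mathbb E_\ell\frac{N+p^2}{(N+1)^2}\le C\Big(\frac1\mu+\frac{p^2}{\mu^2}\Big)\le\frac Cm,$$

and so $\mathbb E_\ell\xi\le1+C/\sqrt m$ there. Multiplying over the layers yields $\mathbb E[G_\ell\mathbf 1_{\mathcal G_\ell}]\le Cn$.

It remains to bound $\eta_\ell=\mathbb E[G_\ell\mathbf 1_{\mathcal G_\ell^c}]$. Lemma 11 gives $\eta_2\le4ne^{-c\log^2m_2}$. Split $\mathcal G_{\ell+1}^c$ into $\mathcal G_\ell^c$ and $\mathcal G_\ell\setminus\mathcal G_{\ell+1}$, and apply conditional Cauchy–Schwarz on the second event. Since $p_\ell$ is large,

$$\eta_{\ell+1}\le Cp_\ell\big(\eta_\ell+ne^{-c\log^2m_\ell}\big)\le p_\ell^2\big(\eta_\ell+ne^{-c\log^2m_\ell}\big).$$

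The products telescope: $p_jp_{j+1}\cdots p_{\ell-1}\le\theta_j$. Hence

$$\eta_\ell\le Cn\sum_j\theta_j^2e^{-c\log^2m_j}\le Cn.\qquad\square$$

By Lemmas 10–12 and Cauchy–Schwarz, a family in layer $\ell$ at any temperature $\theta\ge\theta_\ell$ contributes expected density at most

$$\frac{m_\ell}{\sqrt{\theta_\ell}}\,\mathbb E\big[(1+w_\ell)\sqrt{G_\ell}\,\big]\le\frac{C\sqrt n}{\log m_\ell}.\tag{11}$$

By (10), the whole network satisfies $\mathbb E\gamma\le C\sqrt n$, uniformly in $L$ and $T$.

### D.4. The Upper Bound in Theorem 3

Let $\bar y$ be the average center of the last-layer neurons active at $X$, or $0$ if there are none. This point depends only on the region containing $X$. Given that $N\ge1$ neurons are active, Lemma 10 shows that $\bar y-X\sim N(0,\theta_LI/N)$.

By Lemma 11 and Poisson concentration, $N\ge m_L/4$ with probability at least $0.995$. So with probability at least $0.99$,

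$$\|X-\bar y\|\le r:=C\sqrt{n\theta_L/m_L}.\tag{12}$$

By Markov's inequality, some realization of the network has $\gamma\le C\sqrt n$ and satisfies (12) on nine tenths of $K$.

Let $v$ be twice the volume of a ball of radius $r$. In any region of volume greater than $v$, (12) fails on at least half of the region. Such regions therefore fill at most one fifth of $K$. Since $v^{1/n}\le Cr/\sqrt n\le C\sqrt{m_L}\log m_L$, rescaling to $v=1$ gives

$$\kappa_L(n)\le C\sqrt{nm_L}\,\log m_L\le C\sqrt{n\Lambda}\,\log^C(2+\Lambda).\qquad\square$$

### D.5. The Upper Bound in Theorem 5

Fix $L\ge2$ and write $m=m_L=\Lambda^{1+o(1)}$. Let $D$ be the least integer with $D^D\ge m$, so that $2^D=m^{o(1)}$. With $\omega=w_L^{1/D}$, the definition of $e_L$ reads

$$q=Q+\sum_{2\le j<L}\theta_j\log\frac{Y_j}{m_j}+D\theta_L\log\omega.\tag{13}$$

We keep the first $L-1$ layers. We rebuild layer $L$ so that the output can approximate each logarithm in (13) by a linear combination of neurons.

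*The terms $\log Y_j$.* Interpolate the logarithm linearly between the knots $\exp((i+U)/\sqrt{\theta_j})$, $i\in\mathbb Z$, where $U$ is an independent uniform variable on $[0,1]$. This uses finitely many neurons, each equal to $Y_j$ minus a knot. It approximates $\theta_j\log Y_j$ to within $1$. By the co-area formula and Lemma 12, these neurons add expected density at most

$$\sqrt{\theta_j}\,\mathbb E\|\nabla\log Y_j\|\le\mathbb E\sqrt{\Sigma_L}\le C\sqrt n.$$

*The term $\log\omega$.* For $i=1,\dots,D$, add a family at temperature $D\theta_L/i$. Let $S_i$ be the sum of its post-activations divided by $mD\theta_L/i$. By Lemma 10, $S_i$ has conditional mean $\omega^i$ and conditional variance $2\omega^i/m$.

On $\mathcal G_L$ we have $\omega^i\le2$ and $|1-\omega|\le1/D$. Expand the Taylor polynomial of the logarithm as

$$-\sum_{i=1}^D\frac{(1-\omega)^i}i=\sum_{i=0}^D\pi_i\omega^i,\qquad\sum_i|\pi_i|\le2^{D+1}.$$

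On $\mathcal G_L$, this polynomial is within $D^{-D}\le1/m$ of $\log\omega$. Thus $\pi_0+\sum_{i\ge1}\pi_iS_i$ estimates $\log\omega$ with conditional root mean square error at most $C2^D/\sqrt m$.

Substitute these approximations into (13) to define the output $\mathcal N$. With probability at least $0.99$,

$$|\mathcal N(X)-q(X)|\le\varepsilon:=L+\frac{CD2^D\theta_L}{\sqrt m}=\Lambda^{3/2+o(1)}.$$

By (11), the expected density is at most $C(L+D)\sqrt n$. Markov's inequality gives a realization with density at most $C(L+D)\sqrt n$ and error at most $\varepsilon$ on nine tenths of $K$. Rescaling the error to $1$ multiplies the density by $\sqrt\varepsilon$. Hence

$$\alpha_L(n)\le\sqrt n\,\Lambda^{3/4+o(1)}=n^{\frac12+(3/4)^L+o(1)}.\qquad\square$$

## E. Proof of Corollary 4

By Theorem 3, the ratio $\kappa_L(n)/\sqrt n$ is bounded if and only if $\Lambda$ is bounded. Since $\log\Lambda=(3/4)^{L-1}\log n$, this is equivalent to $L\ge\log_{4/3}\log n-O(1)$.

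At such depths, take $T\ge n$ and a network of density $\gamma=O(\sqrt n)$ whose regions of volume at most $1$ fill half of $K$. Applying (2) with $r=1/(20(\gamma+1))$ shows that at most one tenth of the inputs lie within distance $r$ of $\mathcal B_{\mathcal N}$. $\square$
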